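# Twin Support Vector Machines Are Inconsistent with Distances and Minimax Optimal without Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** A twin support vector machine (TWSVM) fits one hyperplane to each class and labels a point by the nearer hyperplane. Wang et al. built their stochastic gradient TWSVM on the premise that this classifier depends little on particular samples. We show that, with kernels, the premise fails for the distances to the hyperplanes and holds for the fitted values. Two points of arbitrarily small probability can make the nearest-hyperplane classifier constant on a problem with arbitrarily small Bayes error. In the feature space of a fixed Gaussian kernel, no preassigned sequence of the four parameters gives universal consistency. In contrast, comparing the two fitted values, without dividing by the norms of the normal vectors, is universally consistent, even after one stochastic gradient pass. With a Sobolev kernel, the influence of one sample on these values is small and exponentially localized. This yields the fast rate $m^{-\beta(1+\alpha)/(2\beta+n)}$ for every smoothness $\beta$ and margin exponent $\alpha$, with no logarithmic factor. We prove a matching lower bound for $\alpha\beta\le1$.

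## 1. Introduction

TWSVM [7], which grew out of [10], replaces the separating hyperplane of the support vector machine (SVM) by two nonparallel hyperplanes. Its regularized form [15] underlies a large family of classifiers, surveyed in [18], and versions with new losses continue to appear [9, 13].

To reach millions of samples, Wang, Shao, Bai, Liu and Deng [20] proposed the stochastic gradient TWSVM (SGTSVM). They argued that it is less sensitive to sampling than the SVM solver PEGASOS [14], because each hyperplane is fitted to a whole class. Their analysis concerns optimization on a fixed training set. It leaves open the question on which the value of a large training set rests: does the classifier approach the best possible one as the data grow? For SVM the answer is yes [16]. For TWSVM we know of no earlier theorem in either direction.

The answer depends on the last line of the algorithm. Let $r$ be the ratio of the two class densities. Up to sign, the two fitted functions estimate $\min\{1,\kappa/r\}$ and $\min\{1,\kappa r\}$, where $\kappa$ is the relative weight of the hinge loss. For $\kappa\le1$ these cross exactly at the optimal boundary $r=1$. To obtain distances, TWSVM divides the functions by two different norms. The norms are global quantities, so a rare feature of the data can move the boundary everywhere.

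The contributions are as follows.

(i) For any finite list of continuous strictly positive definite kernels, two rare points make the distance rule constant once the regularization vanishes. This holds simultaneously over any prescribed compact range of loss ratios, so cross validation within that range cannot help (Theorem 3.1).

(ii) In the feature space of a fixed Gaussian kernel, every deterministic parameter sequence fails: on some nearly noiseless problem its error is almost $1/2$ or worse along a subsequence (Theorem 3.2). With vanishing regularization, inconsistency persists for shrinking widths and for convex losses other than the hinge (Theorem 3.3).

(iii) The rule without denominators is universally consistent, both for the exact solution and for one pass of SGTSVM (Theorem 3.4).

(iv) For the fitted values, insensitivity to sampling holds in a precise local form (Theorem 3.5). The same estimate gives the fast rate (Theorem 3.6).

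The negative results do not cover unrestricted data-dependent tuning of the parameters.

Section 2 reviews the methods and the earlier theory. Section 3 contains the results and proofs. Section 4 gives two explicit examples, and Section 5 concludes.

## 2. Related Works

The input space is $\mathbb R^n$ or $[0,1]^n$. We observe independent samples $x_1,\dots,x_m\sim P$ of Class $+1$ and $\hat x_1,\dots,\hat x_m\sim Q$ of Class $-1$. Their empirical measures are $\hat P$ and $\hat Q$, and $Pf$ means $\int f\,dP$. As in the objectives of [20], each class is averaged separately. The error of a classifier $F$ is
$$R(F)=\tfrac12P(F=-1)+\tfrac12Q(F=+1),$$
and its infimum is the Bayes error $R^*$. A method is *universally consistent* if $\mathbb ER\to R^*$ for all $P,Q$.

All kernels $K$ are bounded, continuous and strictly positive definite. We write $H$ for the reproducing kernel Hilbert space and $K_x=K(\cdot,x)$. Unsubscripted $c$ and $C$ denote positive constants that may change between lines.

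### 2.1. SVM

Steinwart [16] proved that SVM with a universal kernel and slowly vanishing regularization is universally consistent. Zhang [21] and Bartlett, Jordan and McAuliffe [4] related convex risks to classification error, and Theorem 3.4 follows their approach. Fast rates for Gaussian SVMs appear in [17]. The rate in Theorem 3.6 is the one that Audibert and Tsybakov [3] obtained with local polynomial estimators. We use their passage from pointwise error to classification error and adapt their lower bound.

### 2.2. TWSVM

After a change of sign in the first function, the problems of [15, 20] are
$$\min\ \tfrac12(\|w_1\|^2+b_1^2)+\tfrac{c_1}{2}\hat Pu^2+c_2\hat Q(1-u)_+,\tag{1}$$
$$\min\ \tfrac12(\|w_2\|^2+b_2^2)+\tfrac{c_3}{2}\hat Qv^2+c_4\hat P(1-v)_+.\tag{2}$$
There are two nonlinear formations, described here for $u$.

* The *kernel formation* is linear TWSVM in feature space, as in [19]. Here $u=w_1+b_1$ with $w_1\in H$.
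* The *coefficient formation* is that of [20]. Here $u=K(\cdot,X)^\top w_1+b_1$, where $X$ lists all samples and $w_1\in\mathbb R^{2m}$ has the Euclidean norm.

Put $\kappa_1=c_2/c_1$ and $\kappa_2=c_4/c_3$. Let $\bar c_i=c_i$ in the kernel formation and $\bar c_i=mc_i$ in the coefficient formation. The regularization *vanishes* if $\bar c_1,\bar c_3\to\infty$. In the coefficient formation this happens for any fixed parameters.

The *distance rule*, stated in [20], and the *value rule* predict $+1$ when, respectively,
$$d_1(x):=\frac{|u(x)|}{\|w_1\|}\le d_2(x):=\frac{|v(x)|}{\|w_2\|},\qquad\qquad |u(x)|\le|v(x)|.$$
Both conventions occur in the TWSVM literature. Where $u<1$, the loss in (1) is that of least-squares density ratio estimation [8].

### 2.3. SGTSVM

In the kernel formation, $\|f\|_*^2=\min\{\|w\|^2+b^2:f=w+b\}$ is the squared norm associated with $\tilde K=K+1$. One pass of SGTSVM over the pairs starts at $u_1=0$ and performs
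$$u_{t+1}=u_t-\frac1{t+t_0}\Big(u_t+c_1u_t(x_t)\tilde K_{x_t}-c_2\mathbf 1[u_t(\hat x_t)<1]\tilde K_{\hat x_t}\Big),\tag{3}$$
and symmetrically for $v$. In [20], $t_0=0$. We take $t_0=1+c_1\sup_x\tilde K(x,x)$ to keep the first iterates bounded.

## 3. Consistency of TWSVM

### 3.1. Distance Rule

Let $P+Q$ have finite support $S$, with masses $p_x,q_x$ and ratios $r_x=p_x/q_x$. We also write $K$ for the Gram matrix on $S$. The vector of ones is $\mathbf 1$, and the coordinate vectors are $\mathbf 1_x$. Define
$$G_\kappa(t)=\frac{\min\{1,\kappa t\}}{\min\{1,\kappa\}}.$$
This number lies between $1$ and $t$.

For $f\in\mathbb R^S$, take the pair $(w,b)$ of least penalty whose function equals $f$ on $S$. Put $N_m(f)=\|w\|$ in the kernel formation and $N_m(f)=\sqrt m\|w\|$ in the coefficient formation. The distance rule compares $|u(x)|/N_m(u)$ with $|v(x)|/N_m(v)$.

**Lemma 3.1.** Let $t_m\to\infty$. The following hold almost surely.

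(i) $N_m$ converges to a norm $N$. In the kernel and coefficient formations, respectively,
$$N(f)^2=f^\top(K+\mathbf 1\mathbf 1^\top)^{-1}K(K+\mathbf 1\mathbf 1^\top)^{-1}f,\qquad N(f)^2=\sum_{x\in S}\frac{(K^{-1}f)_x^2}{p_x+q_x}.$$

(ii) If all $p_x>0$, then $u(x)/\min\{1,\kappa_1\}-G_{\kappa_1}(q_x/p_x)\to0$ on $S$, uniformly over all parameters with $\bar c_1\ge t_m$. The symmetric statement holds for $v$ if all $q_x>0$.

*Proof.* Let $A=K$ in the kernel formation and $A=mK\operatorname{diag}(\hat p+\hat q)K$ in the coefficient formation. Put $M=A+\mathbf 1\mathbf 1^\top$. The least penalty is $\frac12f^\top M^{-1}f$, and then $\|w\|^2=f^\top M^{-1}AM^{-1}f$. The law of large numbers gives (i).

The loss part of (1) is $c_1\min_x\hat p_x$-strongly convex on $\mathbb R^S$. Its minimizer is $\bar u_x=\min\{1,\kappa_1\hat q_x/\hat p_x\}$. Comparing the objective at $u$ and $\bar u$ gives
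$$|u-\bar u|^2\le\frac{\bar u^\top M^{-1}\bar u}{c_1\min_x\hat p_x}\le\frac{C|\bar u|^2}{\bar c_1}.$$
Since $G_\kappa(t')/G_\kappa(t)$ lies between $1$ and $t'/t$, the empirical ratios may be replaced by their limits uniformly in $\kappa$. ∎

**Theorem 3.1.** Let $P_0,Q_0$ have the same finite support. Fix a finite list of kernels, $B\ge1$ and $\delta\in(0,1)$. By moving mass at most $\delta$ from each class onto two new points, one obtains $P,Q$ with the following property.

For any $t_m\to\infty$, almost surely for all large $m$, the distance rule predicts $+1$ on the whole support, so $R=1/2$. This holds simultaneously for both formations, all listed kernels, and all parameters with
$$\bar c_1,\bar c_3\ge t_m,\qquad \kappa_1\le B,\qquad\kappa_2\ge1/B.$$

*Proof.* Let $S_0$ be the original support. Fix $z\notin S_0$, and take $z'\ne z$ close to $z$. Set
$$p_z=p_{z'}=\frac\delta2,\qquad q_z=\frac\delta{2B},\qquad q_{z'}=\frac\delta{4B},$$
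and rescale the masses on $S_0$. Let $\tau=\|K_z-K_{z'}\|_H$. The constants below are independent of $z'$ and of the parameters.

Put $U_x=G_{\kappa_1}(1/r_x)$ and $V_x=G_{\kappa_2}(r_x)$. All these numbers lie in $[c,C]$. Since $r_z=B$ and $r_{z'}=2B$,
$$V_z=V_{z'},\qquad U_z-U_{z'}\ge\frac1{2B}.\tag{4}$$

For $f\in\{U,V\}$, let $g_f$ be the combination of the $K_y$, $y\in S_0\cup\{z\}$, that agrees with $f$ on $S_0\cup\{z\}$. Its coefficients are bounded. Hence $N(g_f)\le C$ and $|g_f(z')-f_z|\le C\tau$. On $S$ we have
$$f=g_f+\big(f_{z'}-g_f(z')\big)\mathbf 1_{z'}.\tag{5}$$

Let $D=N(\mathbf 1_{z'})$. An element of $H$ whose values at $z$ and $z'$ differ by one has norm at least $1/\tau$. Therefore $D\ge c/\tau$. In the coefficient formation this also uses $\|\sum_y a_yK_y\|_H\le C\sum_y|a_y|$. By (4) and (5),
$$N(V)\le C+C\tau D,\qquad N(U)\ge\Big(\frac1{2B}-C\tau\Big)D-C.$$
Thus $N(V)/N(U)=O(\tau)$.

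Choose $z'$ so close to $z$ that $U_xN(V)\le\frac12V_xN(U)$ for every $x\in S$, every listed kernel and both formations. The right side is bounded away from zero. Lemma 3.1 now gives $d_1<d_2$ on $S$ for all large $m$, uniformly over the stated parameters. ∎

For a fixed Gaussian kernel, all restrictions on a deterministic parameter sequence can be removed.

**Theorem 3.2.** Consider the kernel formation with $K(x,y)=\exp(-\mu\|x-y\|^2)$ on $\mathbb R^n$. For every deterministic sequence of positive parameters $(c_1,c_2,c_3,c_4)(m)$ and every $\varepsilon\in(0,1/2)$, there are $P,Q$ on at most four points such that the distance rule satisfies
$$R^*\le\varepsilon,\qquad \limsup_{m\to\infty}\mathbb ER\ge\tfrac12-\varepsilon.$$

*Proof.* Pass to a subsequence on which $c_1,c_3,\kappa_1,\kappa_2$ converge in $[0,\infty]$. On two points $a,a'$, let $P_0=(1-\frac\varepsilon2,\frac\varepsilon2)$ and $Q_0=(\frac\varepsilon2,1-\frac\varepsilon2)$. We move mass at most $\delta\le\varepsilon/2$ from each class, so that $R^*\le\varepsilon$. It suffices to make $a$ and $a'$ receive the same label for all large $m$ in the subsequence, almost surely.

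The optimality conditions for (1) are
$$w_1=\sum_x\gamma_xK_x,\qquad b_1=\sum_x\gamma_x,\qquad \gamma_x=c_2\hat q_x\sigma_x-c_1\hat p_xu(x).\tag{6}$$
Here $\sigma_x\in[0,1]$ equals $1$ if $u(x)<1$ and $0$ if $u(x)>1$. In particular $u\ne0$. Since $|u(x)|\le\sqrt2\|u\|_*$ and $\|u\|_*^2=\sum_x\gamma_xu(x)$, we get
$$\sum_x|\gamma_x|\le b_1+2c_1\max_S|u|\le(1+3c_1)\|u\|_*,\qquad \max_S|u|\ge\frac{\|u\|_*}{1+3c_1}.\tag{7}$$
Up to exchanging the classes, there are three cases.

*Case 1: $c_1,c_3\to\infty$.* Theorem 3.1 or its mirror image applies unless $\kappa_1,\kappa_2$ both tend to $0$ or both tend to $\infty$.

If both tend to $0$, add a point $z$ with $p_z=\delta$ and $q_z=\delta/B$. The limits in Lemma 3.1 are $1/r$ and $r$. The norm $N$ does not depend on the masses, so $N(1/r)\le C$ and $N(r)\ge cB$. For large $B$, both $a$ and $a'$ are labeled $-1$.

If both tend to $\infty$, use $P_0,Q_0$ themselves. The vector $u=\mathbf 1$ satisfies (6) for large $m$, because $(\gamma_x+c_1\hat p_x)/(c_2\hat q_x)\in[0,1]$. Likewise $v=\mathbf 1$, so the two labels agree.

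*Case 2: $c_1$ is bounded and $c_3\to\infty$.* Add a point $z$ with $p_z=0$ and $q_z=\delta$. Place all three points so that $\|K_x-K_y\|_H\le\tau$ on $S$. Each $d_i$ then varies by at most $\tau$ on $S$. Lemma 3.1 gives $d_2(z)\to0$, while (7) gives $d_1\ge(1+3c_1)^{-1}-\tau$ on $S$. For small $\tau$, all labels are $-1$.

*Case 3: $c_1$ and $c_3$ are bounded.* Add a point $z$ with $p_z=\delta$ and $q_z=0$. Place the points so that $\|K_a-K_{a'}\|_H\le\tau$ and $K(a,z)\le\tau$. Implied constants depend only on the bounds for $c_1,c_3$.

Put $g=(\gamma_a+\gamma_{a'})/\|u\|_*$ and $k=\gamma_z/\|u\|_*$. By (6) and (7), for $x\in\{a,a'\}$,
$$\frac{u(x)}{\|u\|_*}=2g+k+O(\tau),\qquad\frac{u(z)}{\|u\|_*}=g+2k+O(\tau),\qquad g^2+k^2+(g+k)^2=1+O(\tau).$$
Thus $\frac14\le g^2+k^2\le1+O(\tau)$, and
$$d_1(x)^2=4+\frac{k(4g-3k)}{g^2+k^2}+O(\tau).\tag{8}$$
Since $\gamma_zu(z)\le0$, we have $k(g+2k)\le O(\tau)$. Hence $d_1(x)^2\le4+O(\tau)$.

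Now let $g,k,\sigma$ refer to $v$, for which the same expansions hold. We have $k=c_4\hat p_z\sigma_z/\|v\|_*\ge0$ and
$$0\le T:=\frac{c_4(\hat p_a\sigma_a+\hat p_{a'}\sigma_{a'})}{\|v\|_*}=g+c_3(2g+k)+O(\tau).$$

Suppose $v(z)>\max\{v(a),v(a')\}$. Then $\sigma_z\le\sigma_a,\sigma_{a'}$, so $k\le2\delta T=O(\delta)$. Also $g\le k+O(\tau)$, and $T\ge0$ gives $g\ge-k-O(\tau)$. For small $\delta$ and $\tau$ this contradicts $g^2+k^2\ge\frac14$. Consequently $k\le g+O(\tau)$ and $g\ge\frac13$.

If $v(z)<\min\{v(a),v(a')\}$, then $\sigma_z\ge\sigma_a,\sigma_{a'}$ and $k\ge\delta T/2\ge\delta/8$. Otherwise $k\ge g-O(\tau)\ge\delta/8$. The analogue of (8) now gives
$$d_2(x)^2\ge4+\delta/32-O(\tau).$$
Taking $\tau$ much smaller than $\delta$ makes both labels $+1$. ∎

Many variants keep the squared proximal loss and change the hinge. For convex losses this does not restore consistency, even if the kernel varies with $m$.

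**Theorem 3.3.** In the kernel formation, replace the last terms of (1) and (2) by $c_1\hat Q\ell_1(u)$ and $c_3\hat P\ell_2(v)$. Here $\ell_1,\ell_2:\mathbb R\to[0,\infty)$ are convex and are not minimized at $0$. Let $c_1,c_3\to\infty$. Let the kernel depend on $m$, with Gram eigenvalues on some three-point set $S$ bounded away from $0$ and $\infty$, as for Gaussian kernels of shrinking width. Then the distance rule is inconsistent for some $P,Q$ on $S$.

*Proof.* Pass to a subsequence on which the Gram matrices converge. For $t>0$ define
$$g_i(t)=\arg\min_y\{y^2/2+t\ell_i(y)\}.$$
This function is continuous and nonzero, and $|g_i|$ is nondecreasing. Put $\Gamma_i=g_i/g_i(1)$. The proof of Lemma 3.1 gives $u\to g_1(1/r)$, $v\to g_2(r)$ and $N_m\to N$.

Suppose the rule is consistent for all $P,Q$ on $S$. Every positive vector $r$ with entries on both sides of $1$ is the ratio vector of some pair. For all such $r$, the quantity
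$$\Gamma_2(r_y)\,N(\Gamma_1(1/r))-\Gamma_1(1/r_y)\,N(\Gamma_2(r))$$
must be nonnegative when $r_y>1$ and nonpositive when $r_y<1$.

The partial derivatives of $N$ at $\mathbf 1$ sum to $N(\mathbf 1)>0$. Choose $x$ for which the derivative is nonzero, and fix $r_x=t\ne1$. For another point $y$, let $r_y\to1$ from either side. Let the third ratio tend to $1$ from the side opposite to $t$. We obtain
$$N\big(\mathbf 1+(\Gamma_1(1/t)-1)\mathbf 1_x\big)=N\big(\mathbf 1+(\Gamma_2(t)-1)\mathbf 1_x\big).$$
For $t$ near $1$ this forces $\Gamma_1(1/t)=\Gamma_2(t)$. One of these numbers is at least $1$ and the other is at most $1$, so both equal $1$.

It follows that $-g_i(1)$ is an interior point of $\partial\ell_i(g_i(1))$. Take $P\ne Q$ with all ratios close to $1$. For large $m$, the constant vectors $u=g_1(1)\mathbf 1$ and $v=g_2(1)\mathbf 1$ satisfy the optimality conditions exactly, because the gradients of the penalties, divided by $c_1$ and $c_3$, tend to zero. The classifier is then constant and has error $1/2>R^*$. This is a contradiction. ∎

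### 3.2. Value Rule

From now on, $c_1=c_3$ and $c_2=c_4=\kappa c_1$ with a fixed $\kappa\in(0,1]$. Define
$$L_1(u)=\tfrac12Pu^2+\kappa Q(1-u)_+,\qquad L_2(v)=\tfrac12Qv^2+\kappa P(1-v)_+.$$
If $p,q$ are the class densities, pointwise minimization gives the minimizers
$$u^*=\min\{1,\kappa q/p\},\qquad v^*=\min\{1,\kappa p/q\}.\tag{9}$$

**Lemma 3.2.** For any $u,v$, the value rule satisfies
$$R-R^*\le\frac2\kappa\big(L_1(u)-L_1(u^*)+L_2(v)-L_2(v^*)\big)^{1/2}.$$

*Proof.* Take densities with respect to $\nu=P+Q$, so that $p+q=1$. Consider a point with $p>q$ and $|u|\ge|v|$. Let $t$ be the midpoint of $u^*=\kappa q/p$ and $\kappa$. Either $|u|\ge t$ or $v\le t$.

In the first case, strong convexity makes the pointwise excess of $L_1$ at least $\frac p2(t-u^*)^2\ge\kappa^2(p-q)^2/8$. In the second case, the integrand of $L_2$ has slope at most $-\kappa(p-q)$ on $(-\infty,\kappa)$. Its excess is therefore at least $\kappa(p-q)(\kappa-t)\ge\kappa^2(p-q)^2/2$. Points with $p<q$ are symmetric.

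Finally, $R-R^*$ is the integral of $\frac12|p-q|$ over the wrongly labeled points. Apply the Cauchy–Schwarz inequality, noting that $\nu$ has mass $2$. ∎

**Theorem 3.4.** Suppose $H$ is dense in $L^2(\nu)$ for every finite measure $\nu$, as it is for the Gaussian kernel. The value rule is universally consistent:

(i) for the solutions of (1) and (2) in either formation, if $\bar c_1\to\infty$ and $\bar c_1^{\,2}/m\to0$;

(ii) for the last iterates of one pass of (3), if $c_1\to\infty$ and $c_1^4/m\to0$.

*Proof.* By Lemma 3.2 and symmetry, it suffices to prove $\mathbb EL_1(u)\to L_1(u^*)$.

(i) Comparison with zero gives $\|w_1\|^2+b_1^2\le2c_2$. Hence $\|u\|_*\le C\sqrt{\bar c_1}$ in both formations. On this ball the losses are $O(\sqrt{\bar c_1})$-Lipschitz. By symmetrization and contraction [5], the expected supremum over the ball of the difference between $L_1$ and its empirical version is $O(\bar c_1/\sqrt m)$.

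Let $\nu=P+Q$. The density assumption makes the self-adjoint integral operator of $K$ injective on $L^2(\nu)$. Thus the functions $g=\int K_y\,\chi(y)\,d\nu(y)$ with $\chi$ bounded are dense in $L^2(\nu)$.

In the kernel formation, compare $u$ with $g$. In the coefficient formation, use the coefficients $\chi(X_j)/m$, whose function converges to $g$ in mean square in $H$. In both cases the penalty divided by $c_1$ is $O(1/\bar c_1)$. So $\limsup\mathbb EL_1(u)\le L_1(g)$. Since $L_1$ is continuous on $L^2(\nu)$, the claim follows.

(ii) Let $u^\circ$ minimize $\frac12\|u\|_*^2+c_1L_1(u)$. By density, $L_1(u^\circ)\to L_1(u^*)$. Our choice of $t_0$ gives the linear part of (3) norm at most $1-1/(t+t_0)$. By induction $\|u_t\|_*\le Cc_1$, so the stochastic subgradients have norm $O(c_1^2)$. For $a_t=\mathbb E\|u_t-u^\circ\|_*^2$, strong convexity gives
$$a_{t+1}\le\Big(1-\frac2{t+t_0}\Big)a_t+\frac{Cc_1^4}{(t+t_0)^2},\qquad a_1\le2c_1.$$
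Induction yields $a_{m+1}\le Cc_1^4/m\to0$. Since $P(u^\circ)^2\le2$, we have
$$|L_1(u)-L_1(u^\circ)|\le C\big(\|u-u^\circ\|_*+\|u-u^\circ\|_*^2\big),$$
which completes the proof. ∎

### 3.3. Insensitivity and Rates

Take the kernel formation on $\Omega=[0,1]^n$ with the Sobolev space $H=H^s(\Omega)$. Here $s>n/2$ is an integer and
$$\langle f,g\rangle=\sum_{|j|\le s}\int_\Omega D^jf\,D^jg.$$
Fix $\kappa\in(0,1)$ and put $c_1=h^{-2s}$, where $1/h$ is an integer. Assume that the Lebesgue densities satisfy
$$0<\nu_0\le p,q\le\nu_1.\tag{10}$$
Corollary 3.1 will allow either density to vanish. Constants may depend on $n,s,\kappa$ and the constants in the assumptions, but not otherwise on $P,Q,m,h$.

Partition $\Omega$ into cubes $I$ of side $h$. For a function $g$ and a signed measure $\zeta$, define
$$|g|_I^2=h^{-n}\sum_{|j|\le s}h^{2|j|}\int_I(D^jg)^2,\qquad[\zeta]_I=h^{-n}\sup_{|g|_I\le1}\Big|\int_Ig\,d\zeta\Big|.$$
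Rescaling the Sobolev embedding, product and interpolation inequalities on the unit cube [1] gives
$$\sup_I|g|\le C|g|_I,\quad|fg|_I\le C|f|_I|g|_I,\quad h^n|g|_I^2\le C\int_I\Big(g^2+h^{2s}\sum_{|j|=s}(D^jg)^2\Big).\tag{11}$$

We use Bernstein's inequality in Hilbert space [12]. If $\xi_i$ are independent and centered, with $\|\xi_i\|\le a$ and $\sum\mathbb E\|\xi_i\|^2\le V$, then $\Pr(\|\sum\xi_i\|\ge t)\le2\exp(-t^2/(2V+2at))$. For a fixed function $f$ with $|f|\le1$, apply it in the dual of $|\cdot|_I$, where $a,V\le C/(mh^n)$. This gives
$$\Pr\big([f(\hat P-P)]_I\ge t\big)\le2\exp\Big(-\frac{c\,mh^nt^2}{1+t}\Big),\tag{12}$$
and the same holds for $Q$.

The main estimate uses an exponentially weighted test function, a device of Agmon [2]. Exponential localization for linear smoothing splines was proved by Nychka [11]. The weighted argument suits TWSVM because a positive weight preserves the monotonicity of the hinge subgradient.

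For $x_0\in\Omega$, put
$$\phi(x)=\exp\Big(-\theta\sqrt{1+\|x-x_0\|^2/h^2}\Big),\qquad\phi_I=\sup_I\phi.$$
For fixed $\theta>0$ we have $\sum_I\phi_I^2\le C$.

**Lemma 3.3.** There is a constant $\theta\in(0,1)$ with the following property. Suppose $[\hat P-P]_I\le2\theta$ for all $I$. Let $e\in H$ and $\psi=\phi^2e$ satisfy
$$h^{2s}\langle e,\psi\rangle+\hat P(e\psi)\le h^n\sum_I\big(a_I|\psi|_I+\phi_I^2\omega_I\big),\tag{13}$$
where $a_I,\omega_I\ge0$. Then
$$e(x_0)^2\le C\sum_I\phi_I^2(a_I^2+\omega_I).$$

*Proof.* Put $g=\phi e$ and $E=\sum_I|g|_I^2$. For $1\le|j|\le s$ we have $|D^j\phi^{\pm1}|\le C\theta h^{-|j|}\phi^{\pm1}$, with $C$ independent of $\theta$. By the Leibniz rule, both $\phi D^j(g/\phi)$ and $\phi^{-1}D^j(\phi g)$ differ from $D^jg$ by at most $C\theta\sum_{i<j}h^{|i|-|j|}|D^ig|$. Multiplying these expressions and integrating gives
$$h^{2s}\langle e,\psi\rangle\ge h^{2s}\|g\|_H^2-C\theta h^nE.$$
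By (10) and the product inequality,
$$\hat P(e\psi)=\hat Pg^2\ge\nu_0\int g^2-C\theta h^nE.$$
For small $\theta$, the last inequality in (11) shows that the left side of (13) is at least $ch^nE$. Since $|\psi|_I\le C\phi_I|g|_I$, we obtain
$$cE\le C\Big(\sum_I\phi_I^2a_I^2\Big)^{1/2}\sqrt E+\sum_I\phi_I^2\omega_I.$$
The claim follows from $e(x_0)^2\le Cg(x_0)^2\le CE$. ∎

Let $\mathcal G$ be the event that $[\hat P-P]_I\le\theta$ and $[\hat Q-Q]_I\le\theta$ for all $I$. By (12),
$$\Pr(\mathcal G^c)\le4h^{-n}\exp(-c\,mh^n).$$
On $\mathcal G$ we have $\hat P(I),\hat Q(I)\le Ch^n$.

The optimality conditions for (1) are $b_1=\frac12\int u$ and
$$h^{2s}\langle u,\psi\rangle+\hat P(u\psi)=h^{2s}b_1\int\psi+\kappa\hat Q(\sigma\psi)\qquad(\psi\in H),\tag{14}$$
with $\sigma$ as in (6). Comparison with zero gives $h^{2s}|b_1|\le\sqrt2h^s$.

**Theorem 3.5.** Assume (10), $h\le c$ and $mh^n\ge C$. On $\mathcal G$, replace any one sample $y$ by any $y'\in\Omega$, and let $u',v'$ be the new solutions. Then, for all $x\in\Omega$,
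$$|u(x)-u'(x)|+|v(x)-v'(x)|\le\frac C{mh^n}\Big(\mathrm e^{-c\|x-y\|/h}+\mathrm e^{-c\|x-y'\|/h}+h^{2s}\Big).$$

*Proof.* Lemma 3.3 applied to (14), with $e=u$, $a_I=C$ and $\omega_I=0$, gives $\|u\|_\infty\le C$. The new empirical measure $\hat P'$ also satisfies the hypothesis of that lemma.

Put $e=u-u'$ and subtract the two versions of (14), with $\psi=\phi^2e$. At every unchanged sample of Class $-1$ we have $(\sigma-\sigma')e\le0$. Also $|b_1-b_1'|\le\|e\|_\infty$. Hence
$$h^{2s}\langle e,\psi\rangle+\hat P'(e\psi)\le h^{2s}\|e\|_\infty\int|\psi|+\frac Cm\big(|\psi(y)|+|\psi(y')|\big).$$
Lemma 3.3 now gives
$$|e(x_0)|\le Ch^{2s}\|e\|_\infty+\frac{C(\phi(y)+\phi(y'))}{mh^n}.$$
Taking the supremum over $x_0$ shows that $\|e\|_\infty\le C/(mh^n)$. Substitute this back. The argument for $v$ is the same. ∎

Thus no sample has more influence, up to a constant, than one term in an average of $mh^n$ observations. The general stability bound of [6], which also covers SVM, gives only $O(1/(mh^{2s}))$ and has no spatial decay.

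For the rate, put $\eta=p/(p+q)$ and make two further assumptions.

* *Smoothness.* The function $\eta$ extends to $\mathbb R^n$ with Hölder norm of order $\beta>0$ at most $L$. For integer $\beta$, the derivatives of order $\beta-1$ are required to be Lipschitz.
* *Margin.* For all $t>0$, $\operatorname{vol}\{x\in\Omega:0<|\eta(x)-\frac12|\le t\}\le C_0t^\alpha$, where $\alpha\ge0$.

**Theorem 3.6.** (i) Let $s\ge\beta$ and $1/h=\lceil m^{1/(2\beta+n)}\rceil$. Uniformly over all pairs satisfying (10) and the two assumptions, the value rule has
$$\mathbb ER-R^*\le Cm^{-\beta(1+\alpha)/(2\beta+n)}.$$

(ii) Suppose $\alpha\beta\le1$, $\nu_0<1<\nu_1$, and $L,C_0$ are sufficiently large. For large $m$, every learning method has $\mathbb ER-R^*\ge cm^{-\beta(1+\alpha)/(2\beta+n)}$ on some such pair.

*Proof.* (i) We may assume that $m$ is large. Note that $mh^n\asymp h^{-2\beta}$.

First we construct a smooth comparison function. Put $\rho=\kappa(1-\eta)/\eta$, which is $\beta$-Hölder on a neighborhood of $\Omega$. Then $u^*=\min\{1,\rho\}$ is $\beta'$-Hölder there, with $\beta'=\min\{1,\beta\}$. Call a cube $I$ *regular* if $\rho\le(1+\kappa)/2$ within distance $h$ of $I$. Set $\delta_I=h^\beta$ for regular cubes and $\delta_I=h^{\beta'}$ for the others.

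Let $u_0$ be the convolution of $u^*$, at scale $h$, with a smooth function that is supported in the unit ball, has integral one, and has vanishing moments of orders $1,\dots,s$. Subtracting a Taylor polynomial shows that on $I$,
$$|u_0-u^*|\le C\delta_I,\qquad|D^ju_0|\le C(1+\delta_Ih^{-|j|})\quad(|j|\le s).\tag{15}$$
In particular, $u_0\le1$ on regular cubes.

Next we bound the pointwise error on $\mathcal G$. Put $\sigma^*=\min\{1,1/\rho\}$, so that $pu^*=\kappa q\sigma^*$. Define
$$\zeta=\kappa\sigma^*(\hat Q-Q)-u^*(\hat P-P).$$
With $e=u-u_0$ and $\psi=\phi^2e$, equation (14) becomes
$$h^{2s}\langle e,\psi\rangle+\hat P(e\psi)=-h^{2s}\langle u_0-b_1,\psi\rangle+\hat P\big((u^*-u_0)\psi\big)+\int\psi\,d\zeta+\kappa\hat Q\big((\sigma-\sigma^*)\psi\big).$$
By (15) and $s\ge\beta$, the first three terms on the right are at most $Ch^n\sum_I(\delta_I+[\zeta]_I)|\psi|_I$.

For the last term, $-\sigma^*$ is a subgradient of the hinge at $u^*$. Hence $(\sigma-\sigma^*)(u-u^*)\le0$, and so $(\sigma-\sigma^*)e\le Ch^{\beta'}$. On a regular cube, $\sigma^*=1$, and $\sigma<1$ implies $u\ge1\ge u_0$. There $(\sigma-\sigma^*)e\le0$. Lemma 3.3 and (15) give
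$$|u(x_0)-u^*(x_0)|^2\le C\Big(h^{2\beta}+Z^2+h^{\beta'}\sum_{I\text{ not regular}}\phi_I^2\Big),\qquad Z^2=\sum_I\phi_I^2[\zeta]_I^2.\tag{16}$$
By (12) and Minkowski's inequality, $\mathbb EZ^k\le C_kh^{\beta k}$ for every $k\ge2$. The symmetric bound holds for $v$.

Finally we pass to classification. Let $\Delta=|\eta(x_0)-\frac12|>0$. By (9), $v^*-u^*$ has the sign of $\eta-\frac12$ and magnitude at least $2\kappa\Delta$ at $x_0$. A wrong label therefore requires
$$|u-u^*|(x_0)+|v-v^*|(x_0)\ge2\kappa\Delta.$$

Since $\rho=\kappa$ where $\eta=\frac12$, there is a constant $\Delta_0>0$ such that, when $\Delta\le\Delta_0$, all cubes within a fixed distance of $x_0$ are regular. The last term of (16) is then $O(\mathrm e^{-c/h})$. When $\Delta>\Delta_0$, that term is $O(h^{\beta'})$, which is negligible against $\Delta^2$. In both cases Markov's inequality gives
$$\Pr(\mathcal G\text{ holds and }x_0\text{ is wrongly labeled})\le C_k\min\{1,(h^\beta/\Delta)^k\}.$$
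Integrate against $(p+q)\Delta$, splitting $\Omega$ according to the dyadic size of $\Delta/h^\beta$. With $k=\alpha+2$, the margin assumption yields
$$\mathbb ER-R^*\le\Pr(\mathcal G^c)+C\sum_{l\ge0}(2^lh^\beta)^{1+\alpha}2^{-lk}\le Ch^{\beta(1+\alpha)}.$$

(ii) Let $\chi$ be the difference of two translates of $(1-16\|x\|^2)_+^\beta$ with nonoverlapping supports in the unit cube. It is $\beta$-Hölder and has integral zero. Since $\alpha\le1/\beta$, it satisfies $\operatorname{vol}\{0<|\chi|\le t\}\le Ct^\alpha$.

Choose $J=\lceil h^{\alpha\beta-n}\rceil$ cubes, with lower corners $y_1,\dots,y_J$. For $\epsilon\in\{\pm1\}^J$, set
$$p=1+h^\beta\sum_{i=1}^J\epsilon_i\,\chi\Big(\frac{x-y_i}h\Big),\qquad q=2-p.$$
For small $h$, these pairs satisfy (10) and the smoothness assumption. The margin assumption follows from $Jh^n(t/h^\beta)^\alpha\le2t^\alpha$.

Changing one sign changes the law of the data by Kullback–Leibler divergence at most $Cmh^{2\beta+n}$. Choose $h\asymp m^{-1/(2\beta+n)}$ so that this is at most $1/2$. By Pinsker's inequality, the two laws are within total variation $1/2$.

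For any classifier, the excess errors on the affected cube under the two signs sum to $h^{n+\beta}\int|\chi|$. Averaging over $\epsilon$ therefore gives expected excess error at least
$$\tfrac14Jh^{n+\beta}\int|\chi|\ge ch^{\beta(1+\alpha)}.\qquad∎$$

**Corollary 3.1.** Replace (10) by $\nu_0\le p+q\le\nu_1$. Before training, exchange the two members of each pair $(x_t,\hat x_t)$ independently with probability $1/4$. Then the rate in Theorem 3.6(i) still holds.

*Proof.* The new densities $(3p+q)/4$ and $(p+3q)/4$ satisfy (10) with $\nu_0/4$ in place of $\nu_0$. Both $\eta-\frac12$ and the excess error of every classifier are halved. The proof of Theorem 3.6(i) uses independence only within each of the two samples, and this is preserved. ∎

## 4. Examples

### 4.1. A smooth one-dimensional problem

Inconsistency does not require atoms or rare points. On $[0,1]$, let $p(x)=\frac12+x$ and $q(x)=1$, so that $r=p$ and the Bayes boundary is $x=\frac12$. Use the kernel formation with $H=H^1$, $\kappa\le\frac12$, $c_1\to\infty$ and $c_1^4/m\to0$. Then $u^*=\kappa/r$ and $v^*=\kappa r$.

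The uniform deviation bound in the proof of Theorem 3.4 gives
$$\|u\|_*^2+2c_1\big(L_1(u)-L_1(u^*)\big)\le\|u^*\|_*^2+O_{\Pr}(c_1^2/\sqrt m).$$
So $u\to u^*$ in $L^2$, and its norm is asymptotically at most $\|u^*\|_*$. Hence $u\to u^*$ in $H$ in probability. Likewise $v\to v^*$.

The normal vector of a function $f$ has squared norm $N(f)^2=\int(f')^2+\int f^2-\frac34(\int f)^2$. Direct integration gives
$$N(r)^2=\tfrac43,\qquad N(1/r)^2=\tfrac{316}{81}-\tfrac34\ln^23\approx2.996.$$
The limiting distance rule predicts $+1$ when $r^2\ge N(r)/N(1/r)$. Its boundary is $x\approx0.317$ for every $\kappa\le\frac12$. The value rule, using the same two fitted functions, has limiting boundary $0.5$.

### 4.2. A standard parameter grid

The experiments in [20] select each $c_i$ from $\{2^{-8},\dots,2\}$ and the Gaussian width from ten values. Consider the coefficient formation with the full kernel matrix. Theorem 3.1 applies with $B=2^9$ and $t_m=2^{-8}m$.

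Take $P_0=(0.995,0.005)$, $Q_0=(0.005,0.995)$ and $\delta=0.005$. The result is a four-point problem with Bayes error at most $1\%$. Almost surely, for all large $m$, every parameter choice on the grid has error exactly $50\%$ under the distance rule.

## 5. Conclusion

The two TWSVM problems estimate truncated density ratios. With Sobolev kernels and overlapping classes, they do so with the insensitivity to individual samples that motivated SGTSVM. Dividing by the norms of the normal vectors destroys this locality and makes the classifier inconsistent.

The remedy has no computational cost: tie the parameters, keep the hinge weight below the proximal weight, and compare the fitted values. Under the conditions above, the resulting classifier is universally consistent and attains the fast rate, which is minimax optimal for $\alpha\beta\le1$. It remains open whether one stochastic gradient pass attains that rate, and whether unrestricted data-dependent tuning can make the distance rule universally consistent.
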